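\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\epsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\title{Private One-Bit Learning and Entropy Estimation\\ for Every Exponential Family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server that receives one locally private bit from each user can estimate the entropy of a high-dimensional distribution whose dependence graph is a tree. We remove the tree assumption by determining, up to a logarithmic factor, the cost of locally private learning in every exponential family. Any family of dimension $m$ can be learned within total variation $\eps$ from $O(m^2\log(W/\eps)/(\alpha^2\eps^2))$ users, each sending one $\alpha$-locally differentially private bit. Here $W$ bounds the range of the log-density, and there is no other dependence on the family. Conversely, every family requires $\Omega(m^2/(\alpha^2\eps^2))$ users as $\eps\to0$. For an arbitrary distribution on a finite domain, a second algorithm with the same sample complexity returns an upper bound on the entropy that nearly matches the best cross-entropy in the family. It follows that polynomially many users suffice to learn any Markov random field of fixed order, and to estimate its entropy, with no assumption on its graph or weights. For Ising models on $d$ variables with polynomially bounded weights, the sample complexity of learning is $\tilde\Theta(d^4/(\alpha^2\eps^2))$. Finally, we show that with only $r$ rounds of interaction the dependence of entropy estimation on the range becomes $W^{\Theta(1/r)}$.
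\end{abstract}

\section{Introduction}

Suppose that each of many users holds one sample from an unknown distribution, and that a server wants to know its entropy. The users do not trust the server and will send it very little. Without structure the task is expensive. On a domain of size $k$, the non-interactive locally private sample complexity is about $k^2$ \cite{Iss}, and $k$ is exponential in the number of attributes that make up a sample.

Bravo-Hermsdorff, Busa-Fekete, Ghavamzadeh, Mu\~noz Medina and Syed \cite{BBG} studied this problem with a view to measuring how identifying a browser fingerprint is. They showed that if the $d$ attributes have a tree-structured distribution, then $\tilde O(d/(\alpha^2\eps^5))$ users suffice for error $\eps d$. They left open what can be done when there are higher-order correlations. The question matters for their application. Attributes such as language, time zone and keyboard layout depend on each other in cycles, and some of the dependences are nearly deterministic.

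Markov random fields, and exponential families in general, are the standard models for such data. Without privacy, every family of dimension $m$ can be learned in total variation from $O(m/\eps^2)$ samples, however badly it is conditioned \cite{DL,DMR}. We are not aware of any comparable theorem under local privacy. The obstacle is that a tiny perturbation of the mean of the sufficient statistics can change both the distribution and its entropy completely.

In this paper we prove such a theorem and show that its rate is optimal for every family. We work in the sequentially interactive, public-coin model used for trees in \cite{BBG}, and each user sends one bit.

\subsection{Our contributions}

\begin{itemize}[leftmargin=*]
\item An $\alpha$-locally private algorithm that learns any $m$-dimensional exponential family within total variation $\eps$ from $O(m^2\log(W/\eps)/(\alpha^2\eps^2))$ users (Theorem~\ref{thm:main}). The domain is arbitrary, and the range $W$ of the log-density enters only through its logarithm. We prove a lower bound of $\Omega(m^2/(\alpha^2\eps^2))$ for \emph{every} family as $\eps\to0$ (Theorem~\ref{thm:every}).
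\item An algorithm with the same sample complexity that assumes nothing about the distribution on a finite domain. Up to a small error, its entropy estimate lies between the true entropy and the best cross-entropy in the family (Theorem~\ref{thm:agnostic}).
\item Learning within $\eps$, and entropy estimation within $\eps d$, for all Markov random fields of order $t$ on $d$ variables (Corollary~\ref{cor:mrf}). This takes $\tilde O(d^{2t}/(\alpha^2\eps^2))$ users for polynomially bounded weights and $\tilde O(d^{3t}/(\alpha^2\eps^2))$ users for unrestricted weights. The exponent $2t$ is optimal for learning and is within $2$ of optimal for entropy (Theorem~\ref{thm:mrflower}). This answers the question of \cite{BBG} on higher-order correlations as far as samples and communication are concerned.
\item An $r$-round entropy estimator whose sample complexity scales as $W^{2/r}$, and a lower bound of $\Omega(W^{1/(5r)})$ for Ising models (Theorems~\ref{thm:roundsup} and~\ref{thm:roundslow}). In particular, general Ising models require exponentially many users in any constant number of rounds.
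\end{itemize}

\section{Related Work}

The family of all distributions on $k$ points has locally private sample complexity $\Theta(k^2/(\alpha^2\eps^2))$ \cite{DJW}. This can be achieved with one-bit messages \cite{AS} and cannot be improved by sequential interaction \cite{ACLST}. Entropy and power sums in this family are studied in \cite{BI,Iss}. Theorem~\ref{thm:main} says that, up to a logarithm, no exponential family is harder to learn than the multinomial family of the same dimension.

For other families, the general tools are private convex optimization \cite{DJW,FGV}, whose cost is polynomial in the range of the loss, and hypothesis selection \cite{Gopi}, whose cost is at least linear in the size of a cover and hence exponential in $m$. Duchi and Ruan \cite{DR} give local minimax and asymptotic results for parameters of exponential families. For Markov random fields, the centrally private algorithms of \cite{ZKKW} assume a bound on the total weight at each variable. So does recent work on learning Ising models from limited statistics \cite{JSVLM}.

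Our main algorithm draws on several known ideas. Exponential weights on a convex body, analyzed through a shrunken copy of the body, comes from universal portfolios \cite{BK}. Adapting the noise to a local norm comes from bandit linear optimization \cite{AHR,BE}. Chen, Li, Rakhlin and Simchi-Levi \cite{CLRS} normalize each sample by such a norm for private linear regression. Our weighted loss has the form of a local likelihood \cite{HJ}. The new step is to weight each point by the inverse of the server's uncertainty about its log-density, and to show that log-concavity then converts progress in the weighted loss into progress in total variation.

\section{Entropy Measures and Models}

Logarithms are natural, $H(p)$ is the Shannon entropy, and $\TV(p,q)=\frac12\|p-q\|_1$. Let $\mu$ be a $\sigma$-finite measure on a domain $\X$. Let $V$ be an $m$-dimensional space of real measurable functions on $\X$ that contains the constants. The \emph{exponential family} of $V$ consists of the probability densities $e^{-f}$ with $f\in V$. We call $f\in V$ a \emph{code} if $\int e^{-f}d\mu\le1$. The codes form a convex set.

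Whenever entropy is discussed, $\X$ has finite size $k\ge2$ and $\mu$ is counting measure, so codes are nonnegative. For $W>\max\{1,\log k\}$ and any distribution $p$, define
\[
K(V,W)=\{f\in V: f\text{ is a code and }\max\nolimits_x f(x)\le W\},\qquad
H_{V,W}(p)=\min_{f\in K(V,W)}\E_p f .
\]
The set $K(V,W)$ is a convex body in $V$. A member $p$ of the family has \emph{range} $W$ if $-\log p\in K(V,W)$. Such a $p$ may have probabilities as small as $e^{-W}$. Let $H_V(p)=\inf_W H_{V,W}(p)$. Then
\[
H(p)\le H_V(p)\le H_{V,W}(p)\le\log k ,
\]
and $H_V(p)-H(p)$ is the infimum of $\KL(p\|q)$ over $q$ in the family.

Now let $X=(X_1,\dots,X_d)$, where each variable has constant support size, and fix $t\ge2$. A \emph{Markov random field of order $t$} is a distribution proportional to $\exp(-\sum_{|S|\le t}f_S(x_S))$, or a limit of such distributions. The limits allow hard constraints. The field has \emph{weights bounded by $w$} if $|f_S|\le w$ for all $S$. Binary fields of order $2$ are \emph{Ising models}. The functions $\sum_S f_S$ form a space $V_t$ of dimension $\Theta(d^t)$, and weights bounded by $w\ge2$ give range $W=O(d^tw)$.

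For a junction tree whose cliques $C$ have at most $t$ variables, with separators $S$, the \emph{higher-order Chow--Liu entropy} is $\sum_C H(X_C)-\sum_S H(X_S)$ \cite{CL,KS}. This is the cross-entropy of $p$ against a field of order $t$. Thus $H_{V_t}(p)$ is an upper bound on $H(p)$ that is at least as good as the one given by any such junction tree.

\section{Estimation Algorithms and Evaluation Criteria}

Users hold independent samples from $p$. Each is contacted once and replies with a finite bit string drawn from a channel $Q(\cdot\mid x)$. The server chooses the channel using public randomness and earlier replies. An algorithm is \emph{sequentially interactive} if it contacts users one at a time. It has \emph{$r$ rounds} if the users are divided in advance into $r$ groups, and each channel depends only on the replies of earlier groups. We use the following criteria.
\begin{itemize}[leftmargin=*]
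\item \emph{Sample complexity} is the number of users.
\item \emph{Communication complexity} is the number of bits in a reply. As in \cite{BBG}, messages from the server are free.
\item An algorithm is \emph{$\alpha$-locally differentially private} if each channel satisfies $Q(y\mid x)\le e^\alpha Q(y\mid x')$ for all $x,x',y$.
\end{itemize}
We do not restrict the server's computation. Throughout, $\alpha\in(0,1]$ and $\eps\in(0,\frac12]$. The notation $\tilde O$ hides factors polylogarithmic in $d$, $1/\eps$ and $1/\alpha$. All proofs are in the appendices.

\section{Estimating Exponential Families and Their Shannon Entropy}

\subsection{Estimating a Bounded Vector From One Bit}

Our only private subroutine is a public-coin form of the mechanism of \cite{DJW}. Suppose a user holds $v\in\R^m$ with $|v|\le1$. The server sends a uniformly random unit vector $\zeta$. The user returns $Y\in\{\pm1\}$ with mean $\tanh(\alpha/2)\,|v|\sign\inner{\zeta,v}$. The server forms
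\[
G=AY\zeta,\qquad\text{where}\quad A=\frac1{\tanh(\alpha/2)\E|\zeta_1|}.
\]
We call $G$ a \emph{one-bit estimate} of $v$.

\begin{lemma}\label{lem:bit}
A one-bit estimate is $\alpha$-locally differentially private and satisfies $\E G=v$ and $1\le|G|=A\le3\sqrt m/\alpha$.
\end{lemma}

\subsection{Our Algorithm for Exponential Families}

Let $K\subset V$ be a known compact convex set of codes that contains $f^*=-\log p$. Write its members as $f=f_0+\inner{\theta,\phi}$, where $\theta$ ranges over a convex body in $\R^m$. If $K$ has smaller dimension, we use that dimension in place of $m$.

A private gradient of the log-loss must be scaled to the largest value that any user could hold, and this can drown the signal. Clipping the gradient instead introduces bias. We avoid both problems with the following identity. For any bounded weight function $\lambda\ge0$,
\begin{equation}\label{eq:proper}
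\E_p[\lambda(f-f^*)]+\int\lambda\,(e^{-f}-e^{-f^*})\,d\mu=\E_p[\lambda\,\psi(f-f^*)],\qquad \psi(u)=u+e^{-u}-1\ge0 .
\end{equation}
So $f^*$ minimizes the weighted log-loss plus the penalty $\int\lambda e^{-f}d\mu$, whatever the weights are. The penalty does not involve the data, and the server can change the weights from one user to the next.

Algorithm~\ref{alg:main} maintains a log-concave distribution over $K$. It weights a point $x$ by the inverse standard deviation of $f(x)$ under this distribution. In whitened coordinates, every user's weighted gradient then has norm at most one. A point with a small weight still yields progress, because a log-concave variable with a large standard deviation is usually far from any fixed value, including $f^*(x)$.

\begin{algorithm}[ht]
\caption{Learning an exponential family}\label{alg:main}
\begin{algorithmic}[1]
\State Let $\beta=\eps/1200$, $\eta=\beta/(24A^2)$ and $n=\lceil10m\log(W/\beta)/(\eta\beta)\rceil$. Let $\pi_1$ be uniform on $K$.
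\For{$i=1,\dots,n$}
\State Let $\bar\theta_i,\Sigma_i$ be the mean and covariance of $\pi_i$, and $z_i(\theta)=\Sigma_i^{-1/2}(\theta-\bar\theta_i)$.
\State Let $\bar f_i(x)$ and $\sigma_i(x)=|\Sigma_i^{1/2}\phi(x)|$ be the mean and standard deviation of $f(x)$ under $\pi_i$.
\State Let $\lambda_i(x)=1/\max\{\sigma_i(x),\beta\}$ and $R_i(f)=\int\lambda_ie^{-f}d\mu$.\label{line:rule}
\State User $i$ provides a one-bit estimate $G_i$ of $\lambda_i(x_i)\,\Sigma_i^{1/2}\phi(x_i)$.
\State Server sets $\pi_{i+1}\propto\pi_i\exp(-\eta\inner{G_i,z_i}-\eta R_i)$.
\EndFor
\State Return the density $\hat q\propto e^{-\bar f_I}$, where $I$ is uniform on $[n]$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} is $\alpha$-locally differentially private and uses one bit from each of
\[
n=O\left(\frac{m^2\log(W/\eps)}{\alpha^2\eps^2}\right)
\]
users, where the constant is universal. Suppose that $p=e^{-f^*}$ with $f^*\in K$, and that $W\ge1$ satisfies $\E_p\exp(|f-f^*|/W)\le e$ for all $f\in K$. Then $\hat q$ belongs to the family and $\E\TV(p,\hat q)\le\eps$.
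\end{theorem}

On a finite domain, the hypothesis holds with $K=K(V,W)$ for every $p$ of range $W$. On a general domain, it holds with some finite $W$ whenever the parameter is confined to a compact subset of the interior of the natural parameter space. In that case we take $K$ to be the convex hull of the negative log-densities.

\subsection{Our Algorithm for Arbitrary Distributions}

We now drop the assumption that $p$ belongs to the family. On a finite domain $f(x)$ is nonnegative, and the standard deviation of a nonnegative log-concave variable is at most a constant times its mean. So the server only needs to reduce the weight of points that its current model considers very unlikely. The resulting bias has the right sign for competing with every code in the family.

\begin{algorithm}[ht]
\caption{Shannon entropy estimation for an arbitrary distribution}\label{alg:agnostic}
\begin{algorithmic}[1]
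\State Let $K=K(V,W)$, let $\beta,\eta,n,\pi_1$ be as in Algorithm~\ref{alg:main}, and let $B=\log(k/\beta)$.
\State Run the loop of Algorithm~\ref{alg:main} with $\lambda_i=1/(2\max\{\bar f_i,B\})$ and $R_i=0$ in line~\ref{line:rule}.
\State Let $\tilde f_i=\min\{\bar f_i,B\}$ and $q_i\propto e^{-\tilde f_i}$.
\State In step $i$, a second user with sample $x_i'$ provides a scalar one-bit estimate $\hat a_i$ of $\tilde f_i(x_i')/(2B)$.
\State Let $I\in[n]$ minimize $h_i=\frac1i\big(\frac1\eta+\sum_{j\le i}\hat a_j\big)$.
\State Return $\hat H=2B(h_I+\beta)+\beta$ and $\hat q=\frac1I\sum_{j\le I}q_j$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:agnostic}
Algorithm~\ref{alg:agnostic} is $\alpha$-locally differentially private and uses one bit from each of $O(m^2\log(W/\eps)/(\alpha^2\eps^2))$ users. For every distribution $p$ on a domain of size $k$, with probability at least $2/3$,
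\[
H(p)+\KL(p\|\hat q)\;\le\;\hat H\;\le\;H_{V,W}(p)+\eps\log\frac k\eps .
\]
\end{theorem}

\subsection{Our Algorithms for Markov Random Fields}

For Markov random fields, a linear programming argument shows that it is enough to take $\log W=\tilde O(m)$. The logarithmic dependence on $W$ therefore lets us dispense with any bound on the weights.

\begin{corollary}\label{cor:mrf}
Each of the following is achieved by a sequentially interactive, $\alpha$-locally differentially private algorithm with one bit per user. The entropy guarantees hold with probability $2/3$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Fields of order $t$ with weights bounded by $w\ge2$ can be learned within expected total variation $\eps$, and their entropy can be estimated within $\eps d$, from $\tilde O(d^{2t}\log w/(\alpha^2\eps^2))$ users.
\item The same holds for all fields of order $t$ with $\tilde O(d^{3t}/(\alpha^2\eps^2))$ users.
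\item For every distribution $p$ of $X$, $\tilde O(d^{3t}/(\alpha^2\eps^2))$ users suffice to find $\hat H$ with $H(p)\le\hat H\le H_{V_t}(p)+\eps d$.
\end{enumerate}
\end{corollary}

\subsection{Lower Bounds}

The first lower bound shows that no exponential family admits a better rate than that of Theorem~\ref{thm:main}, apart from the logarithm. Here functions that agree $\mu$-almost everywhere are identified.

\begin{theorem}\label{thm:every}
Fix any exponential family with $m\ge2$, and any nonempty open set $\Theta$ of natural parameters. Then
\[
\liminf_{n\to\infty}\ \sqrt n\,\inf\ \sup_{\theta\in\Theta}\E\TV(p_\theta,\hat q)\ge\frac{m-1}{8\alpha},
\]
where the infimum is over sequentially interactive $\alpha$-locally differentially private algorithms with $n$ users.
\end{theorem}

The proof bounds the trace of the Fisher information, as in \cite{BCO}. It does so in coordinates given by Lewis's change of density \cite{Lewis}, which makes the bound independent of the family. For Markov random fields we also have bounds that are not asymptotic in $\eps$.

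\begin{theorem}\label{thm:mrflower}
For each $t\ge2$ there is $c>0$ such that the following holds for large $d$ and every sequentially interactive $\alpha$-locally differentially private algorithm with $n$ users.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If it learns binary fields of order $t$ within expected total variation $\eps\le c$, then $n\ge c\,d^{2t}/(\alpha^2\eps^2)$.
\item If it estimates their entropy within $\eps d$ with probability $2/3$, where $d^{-2}\le\eps\le c/\log^2d$, then $n\ge c\,d^{2t-2}/(\alpha^2\eps^2\log^3d)$.
\end{enumerate}
Both bounds hold even for weights bounded by a polynomial in $d$ and $\log(n/\eps)$.
\end{theorem}

Part (a) is a reduction from \cite{ACLST}. Part (b) uses the moment-matching priors of \cite{JVHW,WY}, which Issartel \cite{Iss} applied to non-interactive local privacy.

\subsection{Comparison to Prior Work}

Consider Ising models with weights bounded by $w$. Locally private gradient descent on the log-loss has excess risk $O(wd^3/(\alpha\sqrt n))$. This gives sample complexity $O(w^2d^6/(\alpha^2\eps^4))$ for learning, by Pinsker's inequality, and $O(w^2d^4/(\alpha^2\eps^2))$ for entropy within $\eps d$. Corollary~\ref{cor:mrf} replaces $w^2$ by $\log w$ in both bounds, and attains the optimal powers of $d$ and $1/\eps$ in the first. To our knowledge, part (b) is the first polynomial bound for unrestricted Ising models.

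On trees, the estimator of \cite{BBG} has a better dependence on $d$ than ours, and it reads only two coordinates of each sample. Our users compute their bit from the whole sample. Theorem~\ref{thm:mrflower}(b) shows that a sample complexity linear in $d$ and polynomial in $1/\eps$ cannot extend from trees to all Ising models.

\section{Estimating Shannon Entropy in Few Rounds}

The algorithms above adapt after every user. Algorithm~\ref{alg:rounds} uses only $r$ rounds. Each round discards a set of small probability on which some code is far above its mean. This reduces the range of the best code on the remaining points, so the next round can measure it more accurately. We write $\|f\|_S=\max_{x\in S}|f(x)|$.

\begin{algorithm}[ht]
\caption{Shannon entropy estimation in $r$ rounds}\label{alg:rounds}
\begin{algorithmic}[1]
\State Let $K=K(V,W)$, $\beta=\eps/4$, $T=mr/\beta$, $\tau=\beta W^{-1/r}/(2T)$ and $S_1=\X$.
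\For{$j=1,\dots,r$}
\State In one round, find a linear functional $\ell_j$ with $|\ell_j(f)-\E_p[f\mathbf 1_{S_j}]|\le\tau\|f\|_{S_j}$ for all $f\in V$.\label{line:round}
\State Let $U_j(f)=\ell_j(f)+\tau\|f\|_{S_j}$.
\State Let $S_{j+1}=\{x\in S_j: f(x)\le T\,U_j(f)\text{ for all }f\in K\}$.
\EndFor
\State Return $\hat H=\min_{f\in K}U_r(f)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:roundsup}
Algorithm~\ref{alg:rounds} can be implemented with $\alpha$-local differential privacy using one bit from each of $O(W^{2/r}m^5r^3\log(2mr)/(\alpha^2\eps^4))$ users. For every $p$, with probability at least $2/3$,
\[
H(p)-\eps\log\frac k\eps\le\hat H\le H_{V,W}(p)+\eps\log\frac k\eps .
\]
\end{theorem}

\begin{theorem}\label{thm:roundslow}
Let $d$ be large and $d^6\le W\le e^{d/10}$. Any $r$-round $\alpha$-locally differentially private algorithm that estimates the entropy of every Ising model of range $W$ within $(\log W)/20$, with probability $2/3$, uses $\Omega(W^{1/(5r)})$ users.
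\end{theorem}

Thus error $d/200$ on all Ising models requires $\Omega(e^{d/(50r)})$ users. An algorithm with polynomially many users needs $\Omega(d/\log d)$ rounds.

\subsection{Comparison to Prior Work}

For trees and pair observations, \cite{BBG} found that interaction lowers the sample complexity from quadratic to linear in $d$. For general Ising models it lowers it from exponential to polynomial, and our lower bound allows arbitrary private messages. Exponential lower bounds for one-round classification appear in \cite{KLNRS,DaniF,DagF}. Algorithm~\ref{alg:rounds} is in the spirit of outlier removal \cite{BFKV} and recursive private preconditioning \cite{KLSU}. The hard instances in Theorem~\ref{thm:roundslow} hide a direction, as in \cite{DKS}, and each round reveals one more scale of it.

\section{Conclusion and Future Work}

Under local privacy, learning an exponential family to high accuracy takes $m^2/(\alpha^2\eps^2)$ users up to a logarithmic factor, whichever family it is, and one bit per user is enough. As a result, private entropy estimation with polynomially many users requires neither a tree nor weak interactions.

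Three questions remain. First, our results concern samples and communication. For Markov random fields each user computes in polynomial time, but the server evaluates sums over the whole domain, and we make no claim about its efficiency. Second, our upper and lower bounds for entropy alone differ by a factor of $d^2$. Third, we do not know whether $\log W$ must multiply $m^2$. For this reason the exponent for learning fields with unrestricted weights is only known to lie between $2t$ and $3t$.

\begin{thebibliography}{99}\small
\bibitem{AHR} J. Abernethy, E. Hazan, and A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. In \emph{COLT}, 2008.
\bibitem{ACLST} J. Acharya, C. Canonne, Y. Liu, Z. Sun, and H. Tyagi. Interactive inference under information constraints. \emph{IEEE Trans. Inf. Theory}, 2022. arXiv:2007.10976.
\bibitem{AS} J. Acharya and Z. Sun. Communication complexity in locally private distribution estimation and heavy hitters. In \emph{ICML}, 2019.
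\bibitem{BCO} L. Barnes, W.-N. Chen, and A. \"Ozg\"ur. Fisher information under local differential privacy. \emph{IEEE J. Sel. Areas Inf. Theory}, 2020.
\bibitem{BFKV} A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. \emph{Algorithmica}, 1998.
\bibitem{BK} A. Blum and A. Kalai. Universal portfolios with and without transaction costs. \emph{Machine Learning}, 1999.
\bibitem{BBG} G. Bravo-Hermsdorff, R. Busa-Fekete, M. Ghavamzadeh, A. Mu\~noz Medina, and U. Syed. Private and communication-efficient algorithms for entropy estimation. In \emph{NeurIPS}, 2022. Corrected version: arXiv:2305.07751.
\bibitem{BE} S. Bubeck and R. Eldan. The entropic barrier: A simple and optimal universal self-concordant barrier. In \emph{COLT}, 2015.
\bibitem{BI} C. Butucea and Y. Issartel. Locally differentially private estimation of functionals of discrete distributions. In \emph{NeurIPS}, 2021.
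\bibitem{CLRS} F. Chen, J. Li, A. Rakhlin, and D. Simchi-Levi. Near-optimal private learning in linear contextual bandits. Preprint, 2025.
\bibitem{CL} C. Chow and C. Liu. Approximating discrete probability distributions with dependence trees. \emph{IEEE Trans. Inf. Theory}, 1968.
\bibitem{DagF} Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. In \emph{STOC}, 2020.
\bibitem{DaniF} A. Daniely and V. Feldman. Locally private learning without interaction requires separation. In \emph{NeurIPS}, 2019.
\bibitem{DL} L. Devroye and G. Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem{DMR} L. Devroye, A. Mehrabian, and T. Reddad. The minimax learning rates of normal and Ising undirected graphical models. \emph{Electron. J. Stat.}, 2020.
\bibitem{DKS} I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{FOCS}, 2017.
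\bibitem{DJW} J. Duchi, M. Jordan, and M. Wainwright. Minimax optimal procedures for locally private estimation. \emph{J. Amer. Statist. Assoc.}, 2018.
\bibitem{DR} J. Duchi and F. Ruan. The right complexity measure in locally private estimation: It is not the Fisher information. \emph{Ann. Statist.}, 2024.
\bibitem{FGV} V. Feldman, C. Guzm\'an, and S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. In \emph{SODA}, 2017.
\bibitem{Gopi} S. Gopi, G. Kamath, J. Kulkarni, A. Nikolov, Z. S. Wu, and H. Zhang. Locally private hypothesis selection. In \emph{COLT}, 2020.
\bibitem{HJ} N. Hjort and M. Jones. Locally parametric nonparametric density estimation. \emph{Ann. Statist.}, 1996.
\bibitem{Iss} Y. Issartel. Functional estimation under local differential privacy: General lower bounds and applications to entropy and power sums. arXiv:2611.25063, 2026.
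\bibitem{JSVLM} A. Jayakumar, S. Shukla, M. Vuffray, A. Lokhov, and S. Misra. Computationally sufficient statistics for Ising models. arXiv:2602.12449, 2026.
\bibitem{JVHW} J. Jiao, K. Venkat, Y. Han, and T. Weissman. Minimax estimation of functionals of discrete distributions. \emph{IEEE Trans. Inf. Theory}, 2015.
\bibitem{KLSU} G. Kamath, J. Li, V. Singhal, and J. Ullman. Privately learning high-dimensional distributions. In \emph{COLT}, 2019.
\bibitem{KLNRS} S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? \emph{SIAM J. Comput.}, 2011.
\bibitem{KS} E. Kov\'acs and T. Sz\'antai. On the approximation of a discrete multivariate probability distribution using the new concept of $t$-cherry junction tree. In \emph{Coping with Uncertainty}. Springer, 2010.
\bibitem{Lewis} D. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Math.}, 1978.
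\bibitem{LV} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 2007.
\bibitem{WY} Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inf. Theory}, 2016.
\bibitem{ZKKW} H. Zhang, G. Kamath, J. Kulkarni, and Z. S. Wu. Privately learning Markov random fields. In \emph{ICML}, 2020.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:bit}}

\begin{proof}
Let $\rho=\tanh(\alpha/2)$. Each reply has probability between $(1-\rho)/2$ and $(1+\rho)/2$, and the ratio of these numbers is $e^\alpha$. By rotational symmetry, $\E[|v|\sign\inner{\zeta,v}\,\zeta]=v\E|\zeta_1|$, so $\E G=v$. A standard Gaussian vector $g$ satisfies $\E|g|\cdot\E|\zeta_1|=\E|g_1|=\sqrt{2/\pi}$ and $\E|g|\le\sqrt m$. Hence $\E|\zeta_1|\ge\sqrt{2/(\pi m)}$. Finally, $\rho\ge0.46\alpha$ for $\alpha\le1$.
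\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We use standard facts on log-concavity \cite[Section 5]{LV}. Affine images of log-concave distributions are log-concave. A real log-concave variable $U$ with standard deviation $\sigma>0$ satisfies:
\begin{enumerate}[label=(L\arabic*)]
\item its density is at most $1/\sigma$;
\item $\Pr[|U-\E U|>s\sigma]\le e^{1-s}$ for all $s\ge0$.
\end{enumerate}
By (L2), $\E|U-\E U|^j\le e\,j!\,\sigma^j$. Summing the exponential series gives
\begin{equation}\label{eq:mgf}
\E e^{U}\le1+6\sigma^2\qquad\text{if }\E U=0\text{ and }\sigma\le\tfrac12 .
\end{equation}

\begin{lemma}\label{lem:anti}
Let $U$ be log-concave or constant, with mean $\bar u$ and standard deviation $\sigma$. Let $\lambda=1/\max\{\sigma,\beta\}$. Then
\[
\E\min\{1,\lambda\psi(U)\}\ge\frac{\min\{1,\bar u_+\}-\beta}{144}.
\]
\end{lemma}

\begin{proof}
We may assume $\bar u\ge\beta$. Let $D=\max\{\sigma,\bar u\}$, so that $\lambda\ge1/D$. We claim that $\Pr[|U|\ge D/4]\ge1/3$. If $D=\sigma$, this follows from (L1). If $D=\bar u$, Cantelli's inequality gives
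\[
\Pr[U<\bar u/4]\le\frac{\sigma^2}{\sigma^2+9\bar u^2/16}\le\frac{16}{25}.
\]

Next, $\psi(u)\ge\min\{u^2,|u|\}/3$ for all real $u$. Indeed, $\psi(u)\ge u^2/2$ for $u\le0$, $\psi(u)\ge u^2/2-u^3/6$ on $[0,1]$, and $\psi(u)\ge u\psi(1)=u/e$ for $u\ge1$. So on the event $|U|\ge D/4$ we have $\lambda\psi(U)\ge\min\{1,D\}/48\ge\min\{1,\bar u\}/48$.
\end{proof}

\begin{proof}[Proof of the theorem]
User $i$'s vector has norm $\lambda_i(x_i)\sigma_i(x_i)\le1$. Lemma~\ref{lem:bit} therefore gives privacy and the bound on $n$. Each $R_i$ is convex with values in $[0,1/\beta]$ on $K$, so each $\pi_i$ is log-concave. By induction, its density on $K$ lies between two positive deterministic constants. Thus $\Sigma_i$ is invertible and the expectations below are finite. Under $\pi_i$, the vector $z_i$ has mean zero and identity covariance.

\emph{The update.} Write $\E_i$ for expectation given the history before step $i$. Let $g_i=\E_iG_i$ and $N_i=G_i-g_i$, so that $|N_i|\le2A$. For $f\in K$ we have
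\begin{equation}\label{eq:grad}
\inner{g_i,z_i}=\E_p[\lambda_i(f-\bar f_i)].
\end{equation}
Let $\Delta_i(f)=\E_p[\lambda_i\psi(f-f^*)]\ge0$. By \eqref{eq:proper} and \eqref{eq:grad}, the function $\inner{g_i,z_i}+R_i-\Delta_i$ is constant on $K$. Hence
\[
\pi_{i+1}=\frac{\pi_i\,e^{-\eta\Delta_i-\eta\inner{N_i,z_i}}}{Z_i},\qquad Z_i=\E_{\pi_i}e^{-\eta\Delta_i-\eta\inner{N_i,z_i}} .
\]

\emph{The potential.} Let $\gamma=\beta/W$, let $\nu$ be uniform on $(1-\gamma)f^*+\gamma K$, and let $\Phi_i=\KL(\nu\|\pi_i)\ge0$. Then $\Phi_1=m\log(W/\beta)$. Since $\E_iN_i=0$ and $\log Z\le Z-1$,
\begin{equation}\label{eq:pot}
\E_i\Phi_{i+1}-\Phi_i\le\eta\E_\nu\Delta_i+\E_iZ_i-1 .
\end{equation}
A code in the support of $\nu$ has the form $f^*+\gamma(f-f^*)$ with $f\in K$. Comparing power series gives
\[
\psi(\gamma(f-f^*))\le\beta^2\big(e^{|f-f^*|/W}-1\big).
\]
Since $\lambda_i\le1/\beta$, the hypothesis on $W$ yields $\E_\nu\Delta_i\le2\beta$.

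To bound $Z_i$, let $M(z)=\E_ie^{-\eta\inner{N_i,z}}$. Jensen's inequality gives $M\ge1$. Applying \eqref{eq:mgf} for each value of $N_i$ gives $\E_{\pi_i}M(z_i)\le1+24\eta^2A^2=1+\eta\beta$. Because $0\le e^{-\eta\Delta_i}\le1$,
\begin{equation}\label{eq:Z}
\E_iZ_i=\E_{\pi_i}[e^{-\eta\Delta_i}M(z_i)]\le\E_{\pi_i}e^{-\eta\Delta_i}+\eta\beta\le1-\frac\eta2\E_{\pi_i}\min\{1,\Delta_i\}+\eta\beta .
\end{equation}

\emph{Progress in total variation.} Let $q_i\propto e^{-\bar f_i}$ and $\bar u=\bar f_i-f^*$. The mean $\bar f_i$ lies in $K$ and so is a code. Thus $q_i\ge e^{-\bar f_i}$, and
\[
\TV(p,q_i)=\int(p-q_i)_+\,d\mu\le\E_p(1-e^{-\bar u})_+\le\E_p\min\{1,\bar u_+\}.
\]
Use the concavity of $\min\{1,\cdot\}$, and then apply Lemma~\ref{lem:anti} to $U=f(x)-f^*(x)$ for each $x$. This gives
\begin{equation}\label{eq:progress}
\E_{\pi_i}\min\{1,\Delta_i\}\ge\E_{x\sim p}\E_{f\sim\pi_i}\min\{1,\lambda_i(x)\psi(f(x)-f^*(x))\}\ge\frac{\TV(p,q_i)-\beta}{144}.
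\end{equation}

Combining \eqref{eq:pot}, \eqref{eq:Z} and \eqref{eq:progress},
\[
\E_i\Phi_{i+1}-\Phi_i\le3\eta\beta-\frac\eta{288}\big(\TV(p,q_i)-\beta\big).
\]
Sum over $i$, and use $\Phi_{n+1}\ge0$ and $\Phi_1\le n\eta\beta$. We obtain
\[
\frac1n\sum_{i=1}^n\E\TV(p,q_i)\le\beta+288\cdot4\beta\le\eps.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:agnostic}}

\begin{proof}
A nonnegative variable with density at most $1/\sigma$ has mean at least $\sigma/2$. So (L1) gives $\sigma_i\le2\bar f_i$, and hence $\lambda_i\sigma_i\le1$. The one-bit estimates are therefore well defined and private. There are $2n$ users.

Let $f^\circ\in K$ attain $H_{V,W}(p)$. Define $\nu$ and $\Phi_i$ as in Appendix~\ref{app:main}, with $f^\circ$ in place of $f^*$. The mean $f_\nu$ of $\nu$ satisfies $0\le f_\nu\le f^\circ+\beta$. Put
\[
a_i=\frac{\E_p\tilde f_i}{2B}=\E_p[\lambda_i\bar f_i]\ge0,\qquad a^\circ=\frac{H_{V,W}(p)+\beta}{2B}\le1 .
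\]
Since $\lambda_i\le1/(2B)$ and $f_\nu\ge0$, we have $\E_p[\lambda_if_\nu]\le a^\circ$. The update gives
\[
\Phi_{i+1}-\Phi_i=\eta\inner{G_i,\E_\nu z_i}+\log\E_{\pi_i}e^{-\eta\inner{G_i,z_i}} .
\]
By \eqref{eq:mgf}, the last term is at most $6\eta^2A^2\le\eta\beta$. So \eqref{eq:grad} yields
\[
\E_i\Phi_{i+1}-\Phi_i\le\eta(a^\circ-a_i+\beta).
\]

Let $S_i=\sum_{j\le i}(a_j-a^\circ-2\beta)$. Then $\Phi_{i+1}+\eta(S_i+i\beta)$ is a supermartingale. Let $T$ be the first $i$ with $S_i\le-2/\eta$. Each increment of $S_i$ is at least $-2$, so $\eta S_{T\wedge n}\ge-4$. Optional stopping gives $\eta\beta\E[T\wedge n]\le\Phi_1+4$. Since $\Phi_1\ge6$ and $n\eta\beta\ge10\Phi_1$, we get $\Pr[T>n]\le1/6$.

The estimate $\hat a_i$ has conditional mean $a_i$ and lies in $[-A,A]$. By Hoeffding's lemma, for $s=2\beta/A^2$ both of the processes $\exp(\pm s\sum_{j\le i}(\hat a_j-a_j)-si\beta)$ are supermartingales. By Ville's inequality, except with probability $2e^{-s/\eta}=2e^{-48}$,
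\begin{equation}\label{eq:line}
\Big|\sum_{j\le i}(\hat a_j-a_j)\Big|\le\frac1\eta+i\beta\qquad\text{for all }i\le n .
\end{equation}

Suppose that \eqref{eq:line} holds and $T\le n$. We have $\sum_xe^{-\tilde f_j(x)}\le1+ke^{-B}=1+\beta$, so $-\log q_j\le\tilde f_j+\beta$. By convexity and \eqref{eq:line},
\[
H(p)+\KL(p\|\hat q)=\E_p[-\log\hat q]\le\frac{2B}I\sum_{j\le I}a_j+\beta\le2B(h_I+\beta)+\beta=\hat H .
\]
On the other hand, by \eqref{eq:line} and the definition of $T$,
\[
h_I\le h_T\le\frac1T\Big(\frac2\eta+\sum_{j\le T}a_j\Big)+\beta\le a^\circ+3\beta .
\]
Hence $\hat H\le H_{V,W}(p)+2\beta+8\beta B$. Since $1\le B\le7\log(k/\eps)$, the excess is at most $\eps\log(k/\eps)$.
\end{proof}

\section{Proof of Corollary \ref{cor:mrf}}

\begin{lemma}\label{lem:lp}
Suppose that $V$ has a basis of $\{0,1\}$-valued functions. Let $\xi\in(0,1)$ and $W_\xi=m^{m/2+1}\log(k/\xi)+1$. Then $H_{V,W_\xi}(p)\le H_V(p)+\xi$ for every $p$.
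\end{lemma}

\begin{proof}
Let $f$ be any code, let $B=\log(k/\xi)$, and let $\phi(x)\in\{0,1\}^m$ list the basis functions. Consider the linear program that minimizes $\E_pg$ over $g\in V$ subject to $g\ge\min\{f,B\}$ pointwise. It is feasible, since we can take $g=f$. All feasible functions are nonnegative, so the objective is bounded below and the feasible region contains no line. Thus some vertex $g$ is optimal.

At this vertex there are tight constraints at points $x_1,\dots,x_m$ whose vectors $\phi(x_l)$ are linearly independent. In particular $g(x_l)\in[0,B]$. By Cramer's rule and Hadamard's inequality, every $\phi(x)$ is a combination of the $\phi(x_l)$ with coefficients at most $m^{m/2}$ in absolute value. So $g\le m^{m/2+1}B$. Also $\sum_xe^{-g(x)}\le1+\xi$. Therefore $g+\xi\in K(V,W_\xi)$ and $\E_p[g+\xi]\le\E_pf+\xi$.
\end{proof}

\begin{proof}[Proof of the corollary]
We have $m=\Theta(d^t)$ and $\log k=O(d)$. So there is $\eps'=\Omega(\eps/\log(1/\eps))$ with $\eps'\log(k/\eps')\le\eps d/2$. Part (a) follows from Theorem~\ref{thm:main}, and from Theorem~\ref{thm:agnostic} at accuracy $\eps'$, with $W=O(d^tw)$.

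The space $V_t$ is spanned by indicators of partial assignments, so Lemma~\ref{lem:lp} applies. Taking $W=W_{\eps/2}$ gives (c). A field of order $t$ satisfies $H_{V_t}(p)=H(p)$, so the entropy claim in (b) follows too.

For learning, take $\xi=\eps^2/n$. Normalizing the code from Lemma~\ref{lem:lp} gives a member $q$ of the family with range $W_\xi$ and $\KL(p\|q)\le\xi$. By Pinsker's inequality, $\TV(p^n,q^n)\le\eps$. Theorem~\ref{thm:main} applies to $q$, so the expected error on $p$ is at most $3\eps$. Since $\log W_\xi=O(m\log m+\log\log(kn/\eps))$, we can take $n=\tilde O(m^3/(\alpha^2\eps^2))$. Rescaling $\eps$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:every}}

We use Lewis's theorem \cite{Lewis}: every $j$-dimensional subspace of $L_1(\mu)$ has a basis $g_1\omega,\dots,g_j\omega$, where $\omega$ is a probability density, the $g_l$ are orthonormal in $L_2(\omega\,d\mu)$, and $\sum_lg_l^2=j$ wherever $\omega>0$.

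\begin{proof}
Let $j=m-1$ and translate the parameter so that $0\in\Theta$. The map $\theta\mapsto p_\theta$ is smooth into $L_1(\mu)$, and its $j$ partial derivatives at $0$ are linearly independent. After a linear change of parameters, Lewis's theorem gives
\begin{equation}\label{eq:lin}
\|p_\theta-p_0-\inner{\theta,g}\omega\|_1=O(|\theta|^2).
\end{equation}
Let $\Gamma(\theta)$ be the supremum of $|\int b\,\nabla p_\theta\,d\mu|$ over functions $b$ with $|b|\le1$. Bessel's inequality gives $\Gamma(0)\le1$, and $\Gamma$ is continuous.

\emph{Fisher information.} For a private channel $Q$, let $P_\theta(y)=\int Q(y\mid x)p_\theta\,d\mu$. Privacy gives $|Q(y\mid x)-P_\theta(y)|\le(e^\alpha-1)P_\theta(y)$. Since $\int\nabla p_\theta\,d\mu=0$, it follows that
\[
|\nabla\log P_\theta(y)|\le(e^\alpha-1)\Gamma(\theta)\le1.72\,\alpha\,\Gamma(\theta).
\]
Fix the public randomness. Draw $\theta$ from the density proportional to $\prod_l\cos^2(\pi n^{1/3}\theta_l/2)$ on $[-n^{-1/3},n^{-1/3}]^j$. Let $\rho$ be the joint density of $\theta$ and the transcript, and let $J=\E[\nabla_\theta\log\rho\,(\nabla_\theta\log\rho)^\top]$. The score of each reply has mean zero given $\theta$ and the earlier replies. So the prior and the replies contribute additively to $\tr J$. The prior contributes $O(n^{2/3})$. Hence $\tr J\le4n\alpha^2$ for large $n$, uniformly over algorithms.

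\emph{A van Trees inequality for absolute error.} Let $v$ be a unit vector and $a$ a function of the transcript. We claim that
\begin{equation}\label{eq:vt}
\E|\inner{\theta,v}-a|\ge\frac1{2\sqrt{v^\top Jv}} .
\end{equation}
Condition on the transcript and on the component of $\theta$ orthogonal to $v$. Let $\rho_0$ be the conditional density of $\inner{\theta,v}$, and let $S=\int|\rho_0'|$. Then $\rho_0\le S/2$, so the conditional mean of $|\inner{\theta,v}-a|$ is at least $1/(2S)$. Also $\E S=\E|\inner{v,\nabla_\theta\log\rho}|\le\sqrt{v^\top Jv}$. Jensen's inequality gives \eqref{eq:vt}.

For each $x$ with $\omega(x)>0$, apply \eqref{eq:vt} with $v_x=g(x)/\sqrt j$ and $a=(\hat q(x)-p_0(x))/(\sqrt j\,\omega(x))$. Orthonormality gives $\int v_x^\top Jv_x\,\omega\,d\mu=\tr J/j$. By Jensen's inequality again,
\[
\E\|\hat q-p_0-\inner{\theta,g}\omega\|_1\ge\int\frac{\sqrt j}{2\sqrt{v_x^\top Jv_x}}\,\omega\,d\mu\ge\frac j{2\sqrt{\tr J}}\ge\frac j{4\alpha\sqrt n}.
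\]
The remainder in \eqref{eq:lin} is $O(n^{-2/3})$, which proves the theorem.
\end{proof}

\section{Proof of Theorem \ref{thm:mrflower}}

We use two known results.
\begin{enumerate}[label=(K\arabic*)]
\item For even $s$ and $\eps$ below a universal constant, learning a distribution on $[s]$ within total variation $\eps$ with probability $0.99$ requires $\Omega(s^2/(\alpha^2\eps^2))$ sequentially interactive private users \cite[Corollary 3]{ACLST}. The hard distributions have all probabilities within a factor of two of $1/s$.
\item There is $c_1>0$ such that for every $L\ge1$ there are two distributions on $[0,1]$ with the same first $L$ moments, under which the means of $-z\log z$ differ by at least $c_1/L^2$. This is the dual form of the fact that the best degree-$L$ approximation of $z\log z$ has error $\Theta(L^{-2})$ \cite{JVHW,WY}.
\end{enumerate}

\begin{proof}
\emph{Encoding.} Encode a tuple $i\in[b]^h$ by $h$ blocks of $b$ binary variables, with exactly one $1$ in each block. Unused variables are set to $0$. On valid strings, the indicator of $i$ is a monomial $x^i$ of degree $h$. Let $P$ be the sum over blocks of $(\text{number of ones}-1)^2$, plus the sum of the unused variables. Then $P\in V_2$ vanishes on valid strings and is at least $1$ elsewhere.

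Suppose that $E\in V_t$ is nonnegative and that $e^{-E}$ is a distribution on valid strings. The field proportional to $e^{-E-\Lambda P}$ is within total variation $2^de^{-\Lambda}$ of that distribution. With $\Lambda=O(d+\log(n/\eps))$, this distance is any desired fixed power of $\eps/(nd)$. Its effect on the $n$ samples, the learning error and the entropy is then negligible. So we may argue about the distribution on valid strings.

\emph{Part (a).} Take $h=t$ and an even $b=\Theta(d)$ with $tb\le d$. A distribution $q$ on $[b]^t$ corresponds to $E=\sum_ix^i\log(1/q(i))$. Apply Markov's inequality and (K1) with $s=b^t$.

\emph{Part (b).} Take $h=t-1$, $b=\lfloor d/(2h)\rfloor$, $s=b^h$ and $d'=\lfloor d/2\rfloor$. Let $I$ be uniform on $[b]^h$. Given $I=i$, let $Y_1,\dots,Y_{d'}$ be further variables, independent and Bernoulli with means $\theta_{ij}$. This corresponds to
\[
E=\log s-\sum_{i,j}x^i\big(y_j\log\theta_{ij}+(1-y_j)\log(1-\theta_{ij})\big)\in V_t .
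\]
To keep the weights bounded, raise each $\theta_{ij}$ to at least a fixed power of $\eps/(nd)$, which again has negligible effect. The entropy is $\log s+\frac1s\sum_{i,j}h_2(\theta_{ij})$, where $h_2$ is the binary entropy function.

Let $L=\lceil\log_2(20sd')\rceil$ and $a=C\eps L^2$ for a large constant $C$. If $c$ is small enough, then $a\le1/2$. Scale the two distributions in (K2) to $[0,a]$, and draw all $\theta_{ij}$ independently from one of them. On $[0,a]$, the function $(1-z)\log(1-z)$ is within $a2^{-L}$ of its Taylor polynomial of degree $L$. So the mean entropies under the two priors differ by at least $d'a(c_1L^{-2}-2^{1-L})\ge4\eps d$. The standard deviation of the entropy is at most $\sqrt{d'/s}\,h_2(a)=O(\eps\log^3d)$. An accurate estimator therefore forces the two laws of the transcript to be at total variation at least $1/3-o(1)$.

We bound this distance by changing the prior of one $\theta_{ij}$ at a time. Fix the public randomness and the other parameters, and write $z=\theta_{ij}$. The distribution of a sample is $p_z=p_0+\frac zs(P'-P'')$ for two probability distributions $P',P''$. So the likelihood ratio of the transcript against $z=0$ is
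\[
\prod_{u=1}^n(1+zb_u)=\sum_lz^le_l(b_1,\dots,b_n),
\]
where $e_l$ is the elementary symmetric polynomial. Under $p_0$ the $b_u$ are martingale differences, and privacy gives $|b_u|\le(e^\alpha-1)/s\le2\alpha/s$. In the recursion
\[
e_l(b_1,\dots,b_u)=e_l(b_1,\dots,b_{u-1})+b_ue_{l-1}(b_1,\dots,b_{u-1}),
\]
the two terms are orthogonal. Induction gives $\E e_l^2\le\binom nl(2\alpha/s)^{2l}$.

The terms with $l\le L$ cancel between the two priors. So one change moves the law of the transcript by at most
\[
\sum_{l>L}a^l\sqrt{\E e_l^2}\le\sum_{l>L}\Big(\frac{4en\alpha^2a^2}{s^2l}\Big)^{l/2}.
\]
If $16en\alpha^2a^2\le s^2L$, this is at most $2^{-L}$, and all $sd'$ changes together move the law by at most $1/20$. This is a contradiction. Hence $n=\Omega(s^2/(\alpha^2\eps^2L^3))$.
\end{proof}

\section{Proof of Theorem \ref{thm:roundsup}}

We use Auerbach's lemma: every finite-dimensional normed space has a basis of unit vectors in which each coordinate of any vector $f$ has absolute value at most $\|f\|$.

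\begin{proof}
To implement line~\ref{line:round}, take such a basis $(b_l)$ for the restriction of $V$ to $S_j$, with the norm $\|\cdot\|_{S_j}$. Estimate each $\E_p[b_l\mathbf 1_{S_j}]$ within $\tau/m$ by averaging $O(m^2\log(2mr)/(\alpha^2\tau^2))$ scalar one-bit estimates, and extend linearly. There are at most $mr$ such averages, which gives the stated number of users. By Hoeffding's inequality, all are accurate with probability $2/3$. On this event,
\begin{equation}\label{eq:U}
\E_p[f\mathbf 1_{S_j}]\le U_j(f)\le\E_p[f\mathbf 1_{S_j}]+2\tau\|f\|_{S_j}.
\end{equation}

\emph{Lower bound on $\hat H$.} Take an Auerbach basis $(e_l)$ for the restriction of $V$ to $\{x\in S_j:p(x)>0\}$, with the norm $\E_p[|f|\mathbf 1_{S_j}]$. If such a point $x$ is discarded in round $j$, then some $f\ge0$ has $f(x)>T\E_p[f\mathbf 1_{S_j}]$. This forces $\sum_l|e_l(x)|>T$. By Markov's inequality, each round discards probability at most $m/T$. So $p(S_r)\ge1-\beta$.

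For every code $f$, the inequality $\log y\le y-1$ gives
\[
\sum_{x\in S_r}p(x)\log\frac{e^{-f(x)}}{p(x)}\le1-p(S_r)\le\beta .
\]
The points outside $S_r$ contribute at most $\beta\log(k/\beta)$ to $H(p)$. By \eqref{eq:U}, $\hat H\ge H(p)-\beta-\beta\log(k/\beta)$.

\emph{Upper bound on $\hat H$.} Let $f^\circ$ attain $H_{V,W}(p)\le\log k$. Put $M_j=\|f^\circ\|_{S_j}$ and $\rho=2T\tau=\beta W^{-1/r}$. Then $M_1\le W$, and \eqref{eq:U} gives $M_{j+1}\le T\log k+\rho M_j$. So $M_r\le2T\log k+\rho^{r-1}W$, and
\[
\hat H\le U_r(f^\circ)\le H_{V,W}(p)+2\tau M_r\le H_{V,W}(p)+2\beta\log k+\beta .
\]
With $\beta=\eps/4$, both errors are at most $\eps\log(k/\eps)$.
\end{proof}

\section{Proof of Theorem \ref{thm:roundslow}}

\begin{proof}
Let $\sigma_0=W^{-1/5}$, $\sigma_1=W^{-2/5}$, $\delta=\sigma_0^{1/r}$ and $s_j=\delta^j$. We must show that $n=\Omega(1/\delta)$, so we may assume $\delta\le1/10$. Let $\gamma_s$ be the density of $N(0,s^2)$, and let $\mathcal N(u;\Sigma)$ be the density of $N(0,\Sigma)$ on $\R^2$. Write $\E_x$ for the uniform average over $\{\pm1\}^d$.

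\emph{The instances.} Let $a_0=0$. Using independent Gaussian increments, let
\[
a_j=a_{j-1}+N\big(0,(s_{j-1}^2-s_j^2)I/d\big)\quad(1\le j\le r),\qquad a=a_r+N(0,s_r^2I/d).
\]
Then $a\sim N(0,I/d)$. Independently, choose $\sigma\in\{\sigma_0,\sigma_1\}$ uniformly. Define
\[
F(x)=\gamma_\sigma(\inner{a,x}),\qquad F_j(x)=\gamma_{s_j}(\inner{a_j,x}),\qquad Z=\E_xF,\qquad Z_j=\E_xF_j,
\]
and let $p\propto F$ and $p_j\propto F_j$. The distribution $p$ is an Ising model. With probability $1-o(1)$ we have $|a|^2\le2$, and then its range is at most $d\log2+dW^{4/5}\le W$.

For $x,y\in\{\pm1\}^d$, let $c=\inner{x,y}/d$ and $C=\left(\begin{smallmatrix}1&c\\c&1\end{smallmatrix}\right)$. The fraction of pairs with $|c|>1/2$ is at most $2e^{-d/8}$, and $F,F_j\le W^{2/5}$. So these pairs contribute at most $2e^{-d/8}W^{4/5}\le2W^{-2/5}\le2\delta^2$ to each second moment below.

\emph{The entropy reveals $\sigma$.} We have $\E Z=(2\pi(1+\sigma^2))^{-1/2}$ and
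\[
\E Z^2=\E_{x,y}\mathcal N(0;C+\sigma^2I)\le(\E Z)^2+O(1/d)+2W^{-2/5}.
\]
So the event $\mathcal G=\{1/3\le Z\le1/2\}$ has probability $1-o(1)$. Next,
\[
H(p)=d\log2+\log(\sigma\sqrt{2\pi}\,Z)+\frac1{2Z}\E_x\big[F(x)\inner{a,x}^2/\sigma^2\big].
\]
The last average is nonnegative and has expectation $\int\gamma_1(u)\gamma_\sigma(u)u^2\sigma^{-2}du\le(2\pi)^{-1/2}$. Hence $H(p)=d\log2+\log\sigma+O(1)$ with probability at least $0.99$. The two values of $\log\sigma$ differ by $(\log W)/5$. So for large $d$, an accurate estimator identifies $\sigma$ with probability at least $0.6$.

\emph{Round $j$ cannot distinguish $p$ from $p_j$.} Let $\varphi:\{\pm1\}^d\to[0,1]$ be determined by $a_1,\dots,a_{j-1}$ and independent randomness. We claim that
\begin{equation}\label{eq:sq}
\E\big(\E_x[\varphi\,(F-F_j)]\big)^2=O(\delta^2).
\end{equation}
Condition on $\sigma$ and $a_1,\dots,a_{j-1}$. Fix $x,y$ with $|c|\le1/2$, and write $s=s_{j-1}$ and $u=(\inner{a_{j-1},x},\inner{a_{j-1},y})$. By Gaussian convolution, the conditional means of $F(x)F(y)$, $F_j(x)F_j(y)$ and $F(x)F_j(y)$ equal $\mathcal N(u;\Sigma)$ with, respectively,
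\[
\Sigma=s^2C+\sigma^2I,\qquad(s^2-s_j^2)C+s_j^2I,\qquad(s^2-s_j^2)C+\mathrm{diag}(s_j^2+\sigma^2,s_j^2).
\]
The product $F_j(x)F(y)$ is symmetric to the last case.

Since $\sigma\le s_j=\delta s$, each of these matrices is $s^2(C+D)$ with $\|D\|\le2\delta^2$. The eigenvalues of $C+D$ lie in $[0.48,1.52]$. Differentiating the Gaussian density along the segment from $C$ to $C+D$ gives
\[
|\mathcal N(u;s^2(C+D))-\mathcal N(u;s^2C)|\le O(\delta^2)\,\frac{1+|u|^2/s^2}{s^2}\,e^{-|u|^2/(3.04s^2)}\le O(\delta^2)\,\mathcal N(u;2s^2I).
\]
When we expand $(F-F_j)(x)\,(F-F_j)(y)$, the four terms $\mathcal N(u;s^2C)$ cancel. So the conditional mean of this product is at most $O(\delta^2)\mathcal N(u;2s^2I)$ in absolute value. Since $u\sim N(0,(1-s^2)C)$,
\[
\E\mathcal N(u;2s^2I)=\mathcal N(0;(1-s^2)C+2s^2I)\le1/\pi .
\]
Averaging over $x,y$ proves \eqref{eq:sq}.

On $\mathcal G$ we have $|\E_p\varphi-\E_{p_j}\varphi|\le3|\E_x[\varphi(F-F_j)]|+3|Z-Z_j|$. By \eqref{eq:sq}, applied to $\varphi$ and to the constant $1$, the right side has mean $O(\delta)$. A private channel factors as $Q(y\mid x)=M(y)\varphi_y(x)$, where $M(y)=\max_xQ(y\mid x)$ satisfies $\sum_yM(y)\le e^\alpha$ and $0\le\varphi_y\le1$. Take $\varphi=\varphi_y$, with $y$ drawn proportionally to $M$. For any channel determined by $a_1,\dots,a_{j-1}$ and independent randomness, this gives
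\begin{equation}\label{eq:chan}
\E[\mathbf 1_{\mathcal G}\,\TV(Qp,Qp_j)]=O(\delta),
\end{equation}
where $Qp$ is the law of the reply when the sample has law $p$.

\emph{Conclusion.} Consider a simulated execution in which the users of round $j$ sample from $p_j$. Its channels in round $j$ depend only on $a_1,\dots,a_{j-1}$ and independent randomness, so \eqref{eq:chan} applies to each of them. Given $\sigma$ and the Gaussian vectors, couple the real and simulated executions reply by reply until they first differ. They differ with probability $O(n\delta)+o(1)$. The simulated transcript is independent of $\sigma$. Hence $0.6\le1/2+O(n\delta)+o(1)$, and so $n=\Omega(1/\delta)=\Omega(W^{1/(5r)})$.
\end{proof}

\end{document}
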